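# Agnostic Learning with Multiple Objectives, One Objective at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning with multiple objectives rely on optimizing mixtures of the base losses, whereas a learning algorithm is usually designed for a single loss. We ask what can be achieved when a hypothesis set can be learned only for each base loss separately. We answer this question exactly for black-box reductions, for any fixed bounded losses that have a finite label set and are continuous on a compact prediction space. The target may be a mixture of the base losses, the worst case over a polytope of mixtures, or a metric outside the base set.

We define a number $\Gamma$ that depends only on the losses. Our algorithm combines efficient agnostic learners for the base losses into a randomized, improper predictor with excess risk at most $\Gamma+\epsilon$. It runs in polynomial time for every fixed $\epsilon$, and in time also polynomial in $1/\epsilon$ when the prediction space is finite. Conversely, excess risk $\Gamma-\epsilon$ requires exponentially many queries or examples, even with an exact empirical risk minimization oracle for every base loss. This characterizes the families of losses for which multi-objective learning reduces to single-objective learning. We evaluate the criterion on several standard families.

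## 1 Motivation

A model is rarely judged by one loss. Cortes et al. [2020] formalized this in the framework of *Agnostic Learning with Multiple Objectives* (ALMO). The learner is given base losses $\ell_1,\ldots,\ell_p$ and minimizes the largest expected value of $\ell_\lambda=\sum_k\lambda_k\ell_k$ over a set $\Lambda$ of mixture weights. They proved generalization bounds and, for convex problems, convergence guarantees. They also observed experimentally that the resulting models do well on a metric not used in training.

On the statistical side, generalization bounds for the individual objectives carry over to their combinations [Súkeník and Lampert, 2022]. We study the computational counterpart. *If a hypothesis set can be learned efficiently for each base loss, can it be learned efficiently for all of them together? For which other metrics can it then be learned?*

Outside the convex setting, the usual methods assume much of the answer. They reduce a worst-case or constrained problem to a sequence of weighted problems, and require a solver for each of these [Chen et al., 2017, Agarwal et al., 2018]. The equivalence between multi-objective and cost-sensitive learning of Bressan et al. [2025], in the realizable setting, likewise starts from a learner for every mixture. This is a real assumption. The false-positive rate and the false-negative rate are each minimized by a constant, while their sum is the classification error.

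Work on omniprediction shows that transfer between losses is sometimes possible. For binary labels, an oracle that detects correlation with a class suffices to compete with it under all convex Lipschitz losses [Gopalan et al., 2022]. Correlation oracles for derived classes handle other losses [Gopalan et al., 2023, Okoroafor et al., 2025]. These results, like most learning reductions [Beygelzimer et al., 2016], give sufficient conditions. The question of which oracles are necessary has been studied in reinforcement learning [Rohatgi and Foster, 2025]. We know of no earlier characterization for arbitrary supervised losses.

We give such a characterization for black-box reductions, with finitely many labels and fixed bounded losses that are continuous on a compact prediction space. There is only one obstruction. A hypothesis can be correlated with the label in such a way that, however the data are relabeled and reweighted, each base learner can match it by guessing. Let $\Gamma$ be the largest advantage such a hypothesis can have on the target. We prove that $\Gamma$ is exactly the threshold for the excess risk of efficient reductions. The algorithm needs only improper, approximate learners, while the lower bound allows exact empirical risk minimization (ERM). The stronger access therefore does not improve the threshold.

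The threshold can be evaluated in concrete cases.

- For binary labels and a finite set of nonzero scores in $[-1,1]$, learners for the zero-one and absolute losses suffice for every mixture of the zero-one loss with convex losses. This covers the four losses used by Cortes et al. [2020].
- Two absolute-error losses on four labels can fail to combine. In our example the threshold is exactly $1/12$.
- For binary labels, learning under one smooth strictly proper loss reduces to learning under another only if the two are affinely equivalent. In particular, neither of the square loss and the clipped cross-entropy reduces to the other.

Section 2 describes the scenario and defines $\Gamma$. Section 3 states the matching upper and lower bounds. Section 4 presents the algorithm, and Section 5 works out the examples. The longer proofs are in the appendix.

## 2 Learning Scenario

In this section, we specify the objectives, the access to the hypothesis set, and the quantity that governs our results.

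Inputs lie in $\mathcal X=\{0,1\}^n$, labels in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$, and predictions in a compact metric space $\mathcal A$. A *loss* is a function $\ell:\mathcal A\times\mathcal Y\to[0,1]$ that is continuous in its first argument. We write $\Delta(\cdot)$ for the finitely supported distributions on a set and $\Delta_p$ for the simplex in $\mathbb R^p$. Functions are extended linearly to distributions, as in $\ell(\rho,y)$ or $\ell(a,q)$.

A hypothesis set is a set $\mathcal H\subseteq\mathcal A^{\mathcal X}$. A *predictor* is any map $f:\mathcal X\to\Delta(\mathcal A)$. Its expected loss under a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is $\mathcal L_\ell(f)=\mathbb E_{\mathcal D}[\ell(f(x),y)]$.

We fix *base losses* $\ell_1,\ldots,\ell_p$ and *target losses* $g_1,\ldots,g_r$, and write $g_\lambda=\sum_j\lambda_jg_j$. The objective is

$$\mathcal L_G(f)=\max_{j\in[r]}\mathcal L_{g_j}(f)=\max_{\lambda\in\Delta_r}\mathcal L_{g_\lambda}(f),\tag{1}$$

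and the *excess risk* of $f$ is $\mathcal L_G(f)-\inf_{h\in\mathcal H}\mathcal L_G(h)$. If the $g_j$ are the mixtures at the vertices of a polytope $\Lambda\subseteq\Delta_p$, then (1) is the ALMO objective. If $r=1$, it is an arbitrary single metric. Constants may depend on the losses. Arithmetic operations and loss evaluations have unit cost.

A *base learner* for $\ell_k$ takes $m(n,\epsilon,\delta)$ i.i.d. examples from an arbitrary distribution. With probability at least $1-\delta$, it returns a predictor $f$ with $\mathcal L_{\ell_k}(f)\le\inf_{h\in\mathcal H}\mathcal L_{\ell_k}(h)+\epsilon$ on that distribution. It is *efficient* if its sample size, its running time and the time to evaluate $f$ are polynomial in $n$, $1/\epsilon$ and $1/\delta$.

A *reduction* knows the losses, draws examples from $\mathcal D$, and accesses $\mathcal H$ only through the base learners. It must work for every $\mathcal H$ and all valid base learners.

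The lower bound allows stronger access to an indexed set $\mathcal H=\{h_s\}$. An *evaluation oracle* returns $h_s(x)$ given $(s,x)$. An *ERM oracle* for $\ell_k$ takes any finite list of labeled examples with nonnegative weights, and returns the index of a hypothesis of minimum weighted $\ell_k$-loss.

### 2.1 Hidden Profiles

Each loss $\ell$ defines a preorder on $\Delta(\mathcal A)$:

$$\rho\preceq_\ell\sigma\quad\text{if}\quad\ell(\rho,y)\le\ell(\sigma,y)\ \text{ for all }y\in\mathcal Y.$$

A *profile* is a tuple $\pi=(\pi_y)_{y\in\mathcal Y}$ of elements of $\Delta(\mathcal A)$. It describes a hypothesis whose prediction has law $\pi_y$ on examples with label $y$. We call $\pi$ *hidden* if

$$\text{for every }k\in[p]\text{ there is }\rho_k\in\Delta(\mathcal A)\text{ with }\rho_k\preceq_{\ell_k}\pi_y\text{ for all }y.\tag{2}$$

Whichever label is substituted for $y$, the guess $\rho_k$ then does at least as well as the hypothesis under $\ell_k$. Different base losses may use different guesses. Let $\Pi$ be the set of hidden profiles. It contains every constant profile.

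For a loss $g$ and $q\in\Delta(\mathcal Y)$, put $g[q,\pi]=\sum_yq(y)g(\pi_y,y)$ and

$$B_g(q)=\min_{a\in\mathcal A}g(a,q),\qquad V_g(q)=\min_{\pi\in\Pi}g[q,\pi].$$

These are the losses of the best guess and of the best hidden profile. We define

$$\gamma(g)=\max_q\big(B_g(q)-V_g(q)\big),\qquad \Gamma=\max_{\lambda\in\Delta_r}\ \min_{\mu\in\Delta_r}\ \max_q\big(B_{g_\lambda}(q)-V_{g_\mu}(q)\big).\tag{3}$$

A distribution $\rho$ enters these definitions only through the finitely many numbers $\ell_k(\rho,y)$ and $g_j(\rho,y)$. The resulting vectors form a compact convex set. Thus the extrema are attained, and the minimax theorem applies to the bilinear games below.

**Proposition 1.** *We have $0\le\Gamma\le\max_\lambda\gamma(g_\lambda)$, and $\Gamma=\gamma(g_1)$ if $r=1$. Moreover,*

$$\gamma(g)=\max_{\pi\in\Pi}\ \min_{\rho\in\Delta(\mathcal A)}\ \max_{y}\big(g(\rho,y)-g(\pi_y,y)\big).\tag{4}$$

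*Hence $\gamma(g)=0$ if and only if every finite subset of $\Delta(\mathcal A)$ that has a lower bound for each $\preceq_{\ell_k}$ also has a lower bound for $\preceq_g$.*

*Proof.* Taking $\mu=\lambda$ gives the upper bound, and the case $r=1$ is immediate. For nonnegativity, fix $q$ and let $\lambda$ maximize $B_{g_\lambda}(q)$. Then $V_{g_\mu}(q)\le B_{g_\mu}(q)\le B_{g_\lambda}(q)$ for every $\mu$.

Equation (4) follows by exchanging $\max_q$ and $\min_\rho$ for each fixed $\pi$. It shows that the condition on finite subsets implies $\gamma(g)=0$. Conversely, given a nonempty subset with a lower bound for each $\preceq_{\ell_k}$, let $\pi_y$ be an element minimizing $g(\cdot,y)$. This profile is hidden. If $\gamma(g)=0$, the minimizer $\rho$ in (4) is a lower bound for the whole subset. □

## 3 Learning Guarantees

In this section, we show that $\Gamma$ is the exact threshold. The first result is proved by the algorithm of Section 4.

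**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a reduction with the following property. For every $\mathcal H$, $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ it returns a predictor $f$ with*

$$\mathcal L_G(f)\le\inf_{h\in\mathcal H}\mathcal L_G(h)+\Gamma+\epsilon.$$

*If the base learners are efficient, its sample size, its running time and the time to evaluate $f$ are polynomial in $n$ and $1/\delta$. If $\mathcal A$ is finite, one algorithm serves all $\epsilon$, these costs are also polynomial in $1/\epsilon$, and the number of calls to base learners is $O(\log(2/\delta)/\epsilon^2)$.*

In the lower bound, computation is unrestricted and the returned predictor may itself query the oracles. The query budget covers training together with one evaluation of the predictor.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$. There is a random instance, consisting of a hypothesis set indexed by $[p]\times\{0,1\}^n$, its evaluation oracle, ERM oracles for $\ell_1,\ldots,\ell_p$, and a distribution $\mathcal D$, on which every algorithm using at most $2^{cn}$ examples and $2^{cn}$ queries returns $f$ with*

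$$\mathcal L_G(f)\ge\min_{h\in\mathcal H}\mathcal L_G(h)+\Gamma-\eta$$

*with probability at least $1-2^{-cn}$.*

The proof is given in Appendix A.3. By Hoeffding's inequality, $O((n+\log(1/\delta))/\epsilon^2)$ examples estimate all the losses uniformly over these hypothesis sets. The ERM oracles therefore yield efficient base learners, and exhaustive search learns the target from equally few examples. The obstruction is computational.

The proof plants one hypothesis with hidden profiles among random decoys drawn from the guesses $\rho_k$. Condition (2) makes the planted hypothesis no better than a decoy on average. An exact oracle, however, also responds to fluctuations, and the algorithm chooses its weights adaptively. The main step is a tail comparison that holds for arbitrary weights.

The overall pattern, in which a gap instance of a convex program becomes a matching hard instance, resembles that of Raghavendra [2008] for constraint satisfaction. Exponential lower bounds against optimization oracles were proved for online learning by Hazan and Koren [2016].

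We say that the base losses *compose* if $\gamma(\ell_\lambda)=0$ for all $\lambda\in\Delta_p$. We call a target *reachable* if, for every fixed $\epsilon>0$, some reduction attains excess risk $\epsilon$ in polynomial time, counting calls to efficient base learners and evaluations of their outputs.

**Corollary 4.** *A target is reachable if and only if $\Gamma=0$. Consequently, the following are equivalent:*

1. *the base losses compose;*
2. *every fixed mixture $\ell_\lambda$ is reachable;*
3. *the ALMO objective is reachable for every polytope $\Lambda$.*

*In that case, given $v\in[0,1]^p$ such that some $h\in\mathcal H$ has $\mathcal L_{\ell_k}(h)\le v_k$ for all $k$, the reduction of Theorem 2 finds $f$ with $\mathcal L_{\ell_k}(f)\le v_k+2\epsilon$ for all $k$.*

*Proof.* The equivalences follow from Theorems 2 and 3 and Proposition 1. For the last claim, use the targets $g_k=(1+\ell_k-v_k)/2$, which satisfy $\gamma(g_\lambda)=\gamma(\ell_\lambda)/2=0$. □

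Thus, when the losses compose, every point of the Pareto frontier of $\mathcal H$ can be matched without ever optimizing two losses jointly over $\mathcal H$.

## 4 Algorithm

In this section, we derive a relabeling rule from the dual of the program defining $V_g$, and use it in an iterative algorithm.

### 4.1 Relabeling

Suppose that an example with label $y$ is passed to the $k$-th learner with label $y'$ and weight $W_k(y,y')\ge0$. That learner then minimizes the cost

$$c_k(a,y)=\sum_{y'}W_k(y,y')\,\ell_k(a,y').$$

An *$(R,\epsilon)$-certificate* for $(g,q)$ consists of weights with $\sum_{k,y'}W_k(y,y')\le R$ for every $y$, and offsets $b(y)\in[-R,1]$, such that

$$b(y)+\sum_kc_k(a,y)\le g(a,y)\quad\text{for all }a,y,\tag{5}$$

$$b(q)+\sum_k\min_{a}c_k(a,q)\ge V_g(q)-\epsilon.\tag{6}$$

By (5), the relabeled costs never overcharge a hypothesis that makes the same prediction for all $k$. By (6), if labels follow $q$, the total cost is at least $V_g(q)-\epsilon$ even when each learner makes its own prediction. This is a form of Lagrangean decomposition [Guignard and Kim, 1987].

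**Lemma 5.** *For every $\epsilon\in(0,1)$ there is $R\ge1$ such that every pair $(g_\mu,q)$ has an $(R,\epsilon)$-certificate. If $\mathcal A$ is finite, $(R,0)$-certificates exist with $R$ depending only on the base losses.*

The proof is given in Appendix A.1.

### 4.2 Optimization

A certificate depends on a label distribution, which is unknown. The algorithm selects one at each input by exponential weights. A second copy of exponential weights selects the mixture of targets.

Relabeling goes back to agnostic boosting [Kalai and Kanade, 2009], and Brukhim et al. [2020] choose the labels by regret minimization. Responding optimally to a simulated label distribution is the idea behind loss outcome indistinguishability [Gopalan et al., 2023]. The certificates are what allow these ideas to handle arbitrary base losses and reach the optimal threshold.

Let $\mu(\lambda)$ attain the minimum in (3). Let $\operatorname{round}$ map each point of $\Delta_r$ or $\Delta(\mathcal Y)$ to a point of a fixed finite grid in that simplex, within distance $\epsilon/(R+1)$ in the 1-norm. The step sizes are $\alpha=\sqrt{8\ln r/T}$ and $\alpha'=\sqrt{2\ln|\mathcal Y|/T}\,/(R+1)$.

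---

**Algorithm 1.** For $t=1,\ldots,T$:

1. Let $\lambda_t$ be the rounding of the distribution on $j\in[r]$ proportional to $\exp\big(\alpha\sum_{s<t}g_j(f_s(x_s),y_s)\big)$. Set $\mu_t=\mu(\lambda_t)$.
2. Define the following functions of $x$, to be evaluated on demand:
   - $q_{t,x}$, the rounding of the distribution on $y$ proportional to $\exp\big(\alpha'\sum_{s<t}u_s(x,y)\big)$;
   - $f_t(x)\in\arg\min_a g_{\lambda_t}(a,q_{t,x})$;
   - a certificate $(W^{t,x},b^{t,x})$ for $(g_{\mu_t},q_{t,x})$, with costs $c_k^{t,x}$.
3. For each $k$, run the $k$-th base learner on examples relabeled by $W_k^{t,x}$, obtaining $f_{t,k}$.
4. Define $u_t(x,y)=g_{\lambda_t}(f_t(x),y)-b^{t,x}(y)-\sum_kc_k^{t,x}(f_{t,k}(x),y)$.
5. Draw a fresh example $(x_t,y_t)\sim\mathcal D$.

Return the predictor $f$ that chooses uniformly among $f_1(x),\ldots,f_T(x)$.

---

Step 3 uses rejection sampling. Let $\delta'=\delta/(4pT)$ and $m=m(n,\epsilon/R,\delta')$. Draw $\lceil(8pR/\epsilon)(m+\ln(1/\delta'))\rceil$ fresh examples. Turn each $(x,y)$ into $(x,y')$ with probability $W_k^{t,x}(y,y')/R$, and discard it with the remaining probability. If at least $m$ examples are kept, run the learner on the first $m$, with parameters $(\epsilon/R,\delta')$. Otherwise let $f_{t,k}$ be any constant predictor.

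### 4.3 Convergence Guarantees

**Theorem 6.** *[See Appendix A.2 for the proof.] With $R$ as in Lemma 5, with probability at least $1-\delta$, Algorithm 1 returns $f$ with*

$$\mathcal L_G(f)\le\inf_{h\in\mathcal H}\mathcal L_G(h)+\Gamma+5\epsilon+(R+1)\sqrt{\frac{2\ln|\mathcal Y|}{T}}+3\sqrt{\frac{\ln(2r/\delta)}{T}}.$$

To deduce Theorem 2, replace $\epsilon$ by $\epsilon/7$ and take $T=O\big((R^2\ln|\mathcal Y|+\ln(2r/\delta))/\epsilon^2\big)$. Evaluating all the functions at one input requires one evaluation of each of the $pT$ base predictors. Because of the rounding, the values $\mu(\lambda)$, the minimizers and the certificates form a finite table that depends only on the losses and $\epsilon$.

If $\mathcal A$ is finite, $R$ is a constant and no table is needed. A certificate solves a linear program of constant size. So does $\mu(\lambda)$: as in (4), it minimizes $z$ subject to $g_\lambda(\rho^\pi,y)-g_\mu(\pi_y,y)\le z$ for all labels $y$ and all vertices $\pi$ of the polytope $\Pi$, with one variable $\rho^\pi\in\Delta(\mathcal A)$ per vertex.

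## 5 Examples

The examples in this section show how to apply the criterion of Proposition 1.

Call a loss *balanced* if $\ell(a,\nu)$ does not depend on $a$ for some $\nu\in\Delta(\mathcal Y)$ of full support. Every loss of the form $F(a^{-1}y)$ on a finite group is balanced, including the zero-one, Hamming and Kendall losses.

**Proposition 7.**

1. *Balanced losses compose.*
2. *If for every $q$ one prediction minimizes all the $\ell_k(\cdot,q)$, as is the case for proper losses, then the losses compose.*
3. *Let $\mathcal Y=\{-1,1\}$ and let $\mathcal A\subset[-1,1]\setminus\{0\}$ be finite. Suppose the base losses include $\mathbf 1[ay<0]$ and $|a-y|/2$. Then $\gamma(g)=0$ for every mixture $g$ of the zero-one loss and losses convex in $a$.*

*Proof.* (1) For a balanced loss, $\rho\preceq_\ell\sigma$ forces $\ell(\rho,y)=\ell(\sigma,y)$ for every $y$. All entries of a hidden profile therefore have the same base losses, and any one of them is a lower bound for $\preceq_{\ell_\lambda}$.

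(2) For hidden $\pi$, we have $\ell_\lambda[q,\pi]\ge\sum_k\lambda_k\ell_k(\rho_k,q)\ge\sum_k\lambda_kB_{\ell_k}(q)=B_{\ell_\lambda}(q)$.

(3) Both named losses are balanced. The entries of a hidden profile thus share their mean and the probability $\omega$ of a positive score. For an entry $\sigma$, let $m_+$ and $m_-$ be its conditional means on the positive and negative scores. Obtain $\sigma^\downarrow$ by replacing each conditional law with the law of the same mean on at most two consecutive points of $\mathcal A$.

If $\phi$ is convex and $\tilde\phi$ is its piecewise linear interpolant on $\mathcal A$, Jensen's inequality gives

$$\phi(\sigma)\ge\phi(\sigma^\downarrow)=\omega\tilde\phi(m_+)+(1-\omega)\tilde\phi(m_-).$$

With $\omega$ and the mean fixed, the right side is nondecreasing in $m_+-m_-$. Let $\sigma$ be the entry minimizing this difference, or any entry if $\omega\in\{0,1\}$. Then $\sigma^\downarrow$ is a lower bound for all entries under every convex loss, and it has the same zero-one loss. □

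For binary labels, the first two items are close to known consequences of omniprediction [Gopalan et al., 2023, Gibbs and Tibshirani, 2025]. The purely convex case of the third corresponds to the theorem of Gopalan et al. [2022]. The next example shows that even two ordinal regression losses need not compose.

**Proposition 8.** *Let $\mathcal A=\mathcal Y=\{0,1,2,3\}$, ranked in two ways by $\sigma_1=(1,2,4,3)$ and $\sigma_2=(2,4,3,1)$. Let $\ell_k(a,y)=|\sigma_k(a)-\sigma_k(y)|/3$. For every polytope $\Lambda$ containing $(1/2,1/2)$, the ALMO objective has $\Gamma=1/12$.*

*Proof.* Let $q$ be uniform, and let $\pi_y$ be uniform on $\{y,\,y+2\bmod4\}$. Under either ranking, $\pi_y$ is uniform on the ranks $\{1,4\}$ or on the ranks $\{2,3\}$. The latter law is a lower bound for both, so $\pi$ is hidden. Also $\ell_k[q,\pi]=\frac12(\frac12+\frac16)=\frac13$ for both $k$. Each prediction has one extreme and one middle rank, so its loss against $q$ under the uniform mixture is $\frac12(\frac12+\frac13)=\frac5{12}$. Hence $\Gamma\ge1/12$.

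Now let $\pi$ be any hidden profile. The labels of ranks 1 and 4 show that its entries share the means of $\sigma_1$ and $\sigma_2$. They therefore differ by multiples of $v=(1,-1,1,-1)$. Write $\pi_y=\pi_*+t_yv$, with $\min_yt_y=0$ and $t=\max_yt_y\le1/2$.

We have $\ell_\lambda(v,y)=2\lambda_1/3$ for odd $y$ and $\ell_\lambda(v,y)=-2\lambda_2/3$ for even $y$. Taking $\rho=\pi_*+\lambda_2tv$ in (4) gives $\gamma(\ell_\lambda)\le\lambda_1\lambda_2/3\le1/12$. □

Here the hidden hypothesis is only as good as guessing on each objective. Its advantage is that it attains both values at once.

We turn to metrics outside the base set. For finite $\mathcal A$, let $K_k\subseteq\mathbb R^{\mathcal A}$ be the cone generated by the functions $\ell_k(\cdot,y)$ and the constants $\pm1$. Let $U_k=K_k\cap(-K_k)$.

**Proposition 9.** *Let $\mathcal A$ be finite. Every target is reachable if and only if $U_1+\cdots+U_p=\mathbb R^{\mathcal A}$.*

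*Proof.* The entries of a hidden profile agree on every function in every $U_k$. If these functions span $\mathbb R^{\mathcal A}$, hidden profiles are constant and $\gamma\equiv0$.

Otherwise take $v\neq0$ orthogonal to all $U_k$. The dual cone $K_k^*$ spans $U_k^\perp$, so $v=v_k^+-v_k^-$ with $v_k^\pm\in K_k^*$. Let $\sigma$ be uniform on $\mathcal A$. For small $t>0$, the vector $\sigma-tv_k^-$ is a distribution and a $\preceq_{\ell_k}$-lower bound for the distributions $\sigma$ and $\sigma+tv$.

Choose $\phi:\mathcal A\to[0,1]$ with $\langle\phi,v\rangle\ne0$. Let $g$ equal $\phi$ on one label and $1-\phi$ on the others. The two distributions have no common $\preceq_g$-lower bound, so $\gamma(g)>0$. □

Finally, let $\mathcal Y=\{0,1\}$ and let $\mathcal A\subseteq[0,1]$ be a closed interval of positive length. Call $\ell$ *smooth strictly proper* if $\partial_a\ell(a,y)=(a-y)w_\ell(a)$ for a positive, continuously differentiable $w_\ell$. The square loss has constant $w_\ell$. Cross-entropy, on an interval bounded away from 0 and 1, has $w_\ell(a)\propto1/(a(1-a))$.

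**Proposition 10.** *Let $\ell$ and $g$ be smooth strictly proper, and let $\ell$ be the only base loss. Then $g$ is reachable if and only if $g(a,y)=C\ell(a,y)+b(y)$ for some $C>0$ and some function $b$.*

*Proof.* If $\psi=w_g/w_\ell$ is constant, then $g$ has this form and the two preorders coincide. Otherwise $\psi'(a)\ne0$ at some interior point $a$. Let $y=1$ if $\psi'(a)>0$, and $y=0$ if not. Near $a$, the loss $g(\cdot,y)$ is a function of $\ell(\cdot,y)$ with derivative $\psi$. By the choice of $y$, this function is strictly concave.

There is therefore a two-point law $\sigma$ with $\ell(\sigma,y)=\ell(a,y)$ and $g(\sigma,y)<g(a,y)$. Let $q(1)=a$. Since $a$ minimizes $\ell(\cdot,q)$, we also have $\ell(\sigma,1-y)\ge\ell(a,1-y)$. The profile with $\pi_y=\sigma$ and $\pi_{1-y}=a$ is thus hidden, with guess $a$. It satisfies $g[q,\pi]<g(a,q)=B_g(q)$, so $\gamma(g)>0$. □

## 6 Conclusion

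For fixed bounded losses with finitely many labels, continuous on a compact prediction space, we determined the excess risk that black-box reductions can attain from single-objective learners. The primal solutions of one convex program give the hard instances, and its dual solutions give the algorithm.

The lower bound concerns reductions that work for every hypothesis set, so a particular set with additional structure may admit a better algorithm. The upper bound produces a randomized, improper predictor, and its constants depend on the losses. It remains open whether the same threshold can be established without oracles under a standard cryptographic assumption, and how the cost scales for exponentially large label sets.

## Broader Impact

This work is theoretical. When different parties care about different losses, it indicates whether their separate training procedures can be combined, as black boxes, into one that serves all of them. It does not address which losses should be chosen.

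## A Proof of Theorems

### A.1 Proof of Lemma 5

Fix $g=g_\mu$ and $q$. For an arbitrary profile $\pi$, guesses $\rho=(\rho_k)_k$, and weights $W\ge0$ with $\sum_{k,y'}W_k(y,y')\le R$ for each $y$, consider

$$J(W;\pi,\rho)=g[q,\pi]+\sum_yq(y)\sum_k\big(c_k(\rho_k,y)-c_k(\pi_y,y)\big).$$

Given $W$, set $b(y)=\min_a\big(g(a,y)-\sum_kc_k(a,y)\big)\in[-R,1]$. Then (5) holds, and $\min_{\pi,\rho}J$ equals the left side of (6).

Given $(\pi,\rho)$, define the violations

$$v_y=\max_{k,y'}\big(\ell_k(\rho_k,y')-\ell_k(\pi_y,y')\big)_+.$$

Then $\max_WJ=g[q,\pi]+R\sum_yq(y)v_y$. By the minimax theorem, it suffices to show that for all $(\pi,\rho)$,

$$g[q,\pi]+R\sum_yq(y)v_y\ge V_g(q)-\epsilon.\tag{7}$$

*Compact $\mathcal A$.* There is $\tau\in(0,1)$ such that, whenever all $v_y\le\tau$, some $\pi'\in\Pi$ has $|g_j(\pi_y,y)-g_j(\pi'_y,y)|\le\epsilon/2$ for all $j$ and $y$. Otherwise, counterexamples with $\tau\to0$ would have a subsequence whose loss vectors converge to those of a hidden profile and its guesses, a contradiction.

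Let $R=2/(\tau\epsilon)$. If $\sum_yq(y)v_y\ge1/R$, then (7) holds because $V_g\le1$. Otherwise the labels with $v_y>\tau$ have $q$-mass at most $\epsilon/2$. Replace their entries by $\pi_{y_0}$, for some $y_0$ with $v_{y_0}\le\tau$. This changes $g[q,\pi]$ by at most $\epsilon/2$ and makes all violations at most $\tau$. The choice of $\tau$ now gives (7).

*Finite $\mathcal A$.* We use the theorem of Hoffman [1952]: for each matrix $M$ there is $\kappa$ such that, whenever $P=\{z:Mz\le e\}$ is nonempty, every $z$ is within 1-norm distance $\kappa\|(Mz-e)_+\|_\infty$ of $P$. We apply it to two systems whose matrices depend only on the base losses, with a common $\kappa\ge1$.

Let $y_0$ minimize $v_y$. The first system requires distributions $\sigma,\rho'_1,\ldots,\rho'_p$ to satisfy $\rho'_k\preceq_{\ell_k}\sigma$ for all $k$. It is feasible, and $(\pi_{y_0},\rho)$ violates it by $v_{y_0}$. It therefore has a solution with $\|\rho'_k-\rho_k\|_1\le\kappa v_{y_0}$ for all $k$.

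Fix this $\rho'$. The second system requires a distribution $z$ to satisfy $\rho'_k\preceq_{\ell_k}z$ for all $k$. It is feasible, since $\sigma$ solves it. Each $\pi_y$ violates it by at most $v_y+\kappa v_{y_0}\le(1+\kappa)v_y$. Hence there are solutions $\pi'_y$ with $\|\pi'_y-\pi_y\|_1\le\kappa(1+\kappa)v_y$. The profile $\pi'$ is hidden, which gives (7) with $\epsilon=0$ and $R=\kappa(1+\kappa)$. □

### A.2 Proof of Theorem 6

We use the regret bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. For $N$ experts, any sequence of gains in an interval of length $L$, and step size $\sqrt{8\ln N/T}/L$, the average regret is at most $L\sqrt{\ln N/(2T)}$.

*The calls to the base learners.* Condition on the history before call $(t,k)$, and put $Z_k=\mathbb E_{\mathcal D}\sum_{y'}W_k^{t,x}(y,y')$. Then $\sum_kZ_k\le R$. For any predictor $f'$, the quantity $\mathbb E_{\mathcal D}[c_k^{t,x}(f'(x),y)]$ is $Z_k$ times the expected $\ell_k$-loss of $f'$ on a kept example.

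If $Z_k\ge\epsilon/p$, the expected number of kept examples is at least $8(m+\ln(1/\delta'))$. By the Chernoff bound, at least $m$ are kept except with probability $\delta'$. The learner then fails with probability at most $\delta'$. If $Z_k<\epsilon/p$, every predictor has expected cost in $[0,\epsilon/p]$. In both cases, except with probability $2\delta'$,

$$\mathbb E_{\mathcal D}\big[c_k^{t,x}(f_{t,k}(x),y)-c_k^{t,x}(h(x),y)\big]\le\frac{Z_k\epsilon}{R}+\frac\epsilon p\quad\text{for all }h\in\mathcal H.$$

With probability at least $1-\delta/2$, this holds for all calls. Summing over $k$ and using (5) for $g_{\mu_t}$, we obtain, for all $t$ and $h$,

$$\mathbb E_{\mathcal D}[u_t(x,y)]\ge\mathcal L_{g_{\lambda_t}}(f_t)-\mathcal L_{g_{\mu_t}}(h)-2\epsilon\ge\mathcal L_{g_{\lambda_t}}(f_t)-\mathcal L_G(h)-2\epsilon.\tag{8}$$

*The label distributions.* Fix $x$. By the choice of $f_t(x)$, inequality (6), and the choice of $\mu_t$,

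$$\sum_yq_{t,x}(y)u_t(x,y)\le B_{g_{\lambda_t}}(q_{t,x})-V_{g_{\mu_t}}(q_{t,x})+\epsilon\le\Gamma+\epsilon.$$

Since $|u_t|\le R+1$, undoing the rounding changes the left side by at most $\epsilon$. The regret bound then gives, for every $x$ and every $y$,

$$\frac1T\sum_tu_t(x,y)\le\Gamma+2\epsilon+(R+1)\sqrt{\frac{2\ln|\mathcal Y|}{T}}.$$

Taking the expectation under $\mathcal D$ and using (8), we get

$$\frac1T\sum_t\mathcal L_{g_{\lambda_t}}(f_t)\le\inf_{h\in\mathcal H}\mathcal L_G(h)+\Gamma+4\epsilon+(R+1)\sqrt{\frac{2\ln|\mathcal Y|}{T}}.\tag{9}$$

*The mixture weights.* Let $d_{t,j}=g_j(f_t(x_t),y_t)-g_{\lambda_t}(f_t(x_t),y_t)\in[-1,1]$. The regret bound and the rounding give $\frac1T\sum_td_{t,j}\le\epsilon+\sqrt{\ln r/(2T)}$ for every $j$.

The conditional mean of $d_{t,j}$ given the past is $\mathcal L_{g_j}(f_t)-\mathcal L_{g_{\lambda_t}}(f_t)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, for all $j$,

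$$\mathcal L_{g_j}(f)\le\frac1T\sum_t\mathcal L_{g_{\lambda_t}}(f_t)+\epsilon+\sqrt{\frac{\ln r}{2T}}+\sqrt{\frac{2\ln(2r/\delta)}{T}}.$$

Combining this with (9) proves the theorem. □

### A.3 Proof of Theorem 3

We first prove the tail comparison. Its constants depend neither on the number of coordinates nor on the sizes of the costs.

**Lemma 11.** *Let $\mathcal A_0$ and $\mathcal X$ be finite. For each $x\in\mathcal X$, let $\sigma_x,\rho_x\in\Delta(\mathcal A_0)$ and $C_x:\mathcal A_0\to\mathbb R$ satisfy $C_x(\rho_x)\le C_x(\sigma_x)$ and $\min_a\rho_x(a)\ge\theta>0$. Let $P=\bigotimes_x\sigma_x$ and $P'=\bigotimes_x\rho_x$. Then, for every $t$, the event $E=\{h:\sum_xC_x(h(x))\le t\}$ satisfies*

$$P'(E)\ge(\theta/20)^2\,P(E)^{2/\theta^3}.$$

*Proof.* Assume $P(E)>0$. Let $\sigma'_x$ be the marginals of $P(\cdot\mid E)$, and let $d_x=\|\sigma'_x-\sigma_x\|_1$. Then $\sum_xC_x(\sigma'_x)\le t$. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give

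$$\sum_xd_x^2\le2\sum_x\mathrm{KL}(\sigma'_x\|\sigma_x)\le2\ln\frac1{P(E)}.\tag{10}$$

If $d_x\le\theta$, set $\rho'_x=\rho_x+\sigma'_x-\sigma_x$. This is a distribution with all masses at least $\theta/2$, and $\chi^2(\rho'_x\|\rho_x)\le d_x^2/\theta$. If $d_x>\theta$, let $\rho'_x$ be a point mass at a minimizer of $C_x$, so that $\chi^2(\rho'_x\|\rho_x)\le1/\theta$. In both cases, every nonzero mass of $\rho'_x$ is at least $\theta/2$, and

$$C_x(\rho'_x)\le C_x(\sigma'_x),\qquad\chi^2(\rho'_x\|\rho_x)\le d_x^2/\theta^3.$$

Under $P''=\bigotimes_x\rho'_x$, let $Z_x=C_x(h(x))-C_x(\rho'_x)$ and $Z=\sum_xZ_x$. Then $Z\le0$ implies $E$. We bound its probability by the standard fourth-moment argument. The bound on the masses gives $Z_x^2\le(2/\theta)\mathbb EZ_x^2$ almost surely. With $s^2=\mathbb EZ^2$, it follows that

$$\mathbb EZ^4\le\sum_x\mathbb EZ_x^4+3s^4\le5s^4/\theta.$$

If $s>0$, Hölder's inequality gives $\mathbb E|Z|\ge s^3/\sqrt{\mathbb EZ^4}\ge s\sqrt{\theta/5}$. Also $\mathbb E|Z|=2\,\mathbb E(-Z)_+\le2s\sqrt{P''(Z<0)}$. Hence $P''(E)\ge\theta/20$, and this is trivially true if $s=0$.

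Finally, by the Cauchy–Schwarz inequality and (10),

$$P''(E)^2\le P'(E)\prod_x\big(1+\chi^2(\rho'_x\|\rho_x)\big)\le P'(E)\,P(E)^{-2/\theta^3}.\qquad\square$$

We now prove the theorem. Let $\xi=\eta/6$.

**Step 1: A mixture of hidden profiles.** Fix $\lambda$ attaining the maximum in (3). Consider the compact set of vectors

$$\big(B_{g_\lambda}(q)-g_j[q,\pi]\big)_{j\in[r]},\qquad q\in\Delta(\mathcal Y),\ \pi\in\Pi.$$

For every $\mu\in\Delta_r$, one of these vectors has inner product at least $\Gamma$ with $\mu$. By the minimax theorem, a finite convex combination of them has all coordinates at least $\Gamma$.

Choose guesses as in (2) for each profile in this combination. Let $\mathcal A_0$ be the finite union of the supports of all these profiles and guesses. Mix every entry and every guess with the uniform distribution on $\mathcal A_0$, giving the latter weight $\xi$. This preserves (2) and changes each loss by at most $\xi$. Every guess now has all masses at least $\theta=\xi/|\mathcal A_0|$.

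For large $n$, partition $\mathcal X$ into cells whose relative sizes are within $\xi$ of the weights of the combination in the 1-norm. Write $q_x$, $\pi_x=(\pi_{x,y})_y$ and $\rho_{x,k}$ for the data attached to the cell of $x$. With $N=2^n$ and $\beta=\frac1N\sum_xB_{g_\lambda}(q_x)$, we have

$$\frac1N\sum_xg_j[q_x,\pi_x]\le\beta-\Gamma+2\xi\quad\text{for all }j.\tag{11}$$

Set $c=\theta^3/12$ and $Q=\lfloor2^{cn}\rfloor$.

**Step 2: The instance.** Independently for each $x$, draw a label $y(x)\sim q_x$ and then $h^*(x)\sim\pi_{x,y(x)}$. Let $\mathcal D$ be uniform on the pairs $(x,y(x))$.

Independently of this, draw decoys $\mathcal H^\circ=\{h_s^\circ\}$. For each index $s=(k,i)\in[p]\times\{0,1\}^n$ and each $x$, the value $h_s^\circ(x)$ is an independent draw from $\rho_{x,k}$.

Finally, choose an independent uniform index $s^*$, and obtain $\mathcal H$ from $\mathcal H^\circ$ by replacing $h^\circ_{s^*}$ with $h^*$. The ERM oracles for $\mathcal H$ break ties lexicographically, except that $s^*$ comes last.

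By (11) and Hoeffding's inequality, except with probability $re^{-2\xi^2N}$,

$$\mathcal L_G(h^*)\le\beta-\Gamma+3\xi.\tag{12}$$

**Step 3: The run without the planted hypothesis.** Draw the algorithm's coins and its $Q$ examples in advance. We may assume that it respects its query budget whatever answers it receives. Let $f^\circ$ be the predictor obtained when all queries, including those at evaluation time, are answered for $\mathcal H^\circ$ with lexicographic tie-breaking.

The coins, the examples and $\mathcal H^\circ$ determine $f^\circ$. Given these, the labels at unsampled points are independent with laws $q_x$. At such a point, the expected $g_\lambda$-loss of $f^\circ$ is at least $B_{g_\lambda}(q_x)$. For large $n$ we have $Q/N\le\xi$. So, except with probability $e^{-2\xi^2N}$,

$$\mathcal L_{g_\lambda}(f^\circ)\ge\beta-2\xi.\tag{13}$$

**Step 4: The two runs rarely differ.** An ERM query for $\ell_k$ defines a cost $C(h)=\sum_xC_x(h(x))$, where each $C_x$ is a nonnegative combination of the functions $\ell_k(\cdot,y')$. Let $P'=\bigotimes_x\rho_{x,k}$. The *threshold* of the query is the smallest $t$ with $P'(C\le t)\ge N^{-1/2}$. It depends only on the query.

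Draw an independent uniform test point $z$, and follow the run on $\mathcal H^\circ$ through training and evaluation at $z$. Consider three events.

*(a) The index $s^*$ occurs in an evaluation query or as an ERM answer.* This run is independent of $s^*$, so the probability is at most $Q/(pN)$.

*(b) For some ERM query, every decoy has cost above the threshold.* For a fixed query, the $N$ decoys in group $k$ are independent with law $P'$. The probability is therefore at most $(1-N^{-1/2})^N\le e^{-\sqrt N}$.

To account for adaptivity, fix the coins, the examples and $z$, all of which are independent of $\mathcal H^\circ$. The possible queries then form a tree of depth $Q$ with branching at most $pN+|\mathcal A_0|$. A union bound over this tree gives probability at most $(pN+|\mathcal A_0|)^Qe^{-\sqrt N}$. This is doubly exponentially small in $n$, since $c<1/2$.

*(c) For some ERM query, $C(h^*)$ is strictly below the threshold.* Condition on the labels and on the whole run. Then $h^*$ has law $P=\bigotimes_x\pi_{x,y(x)}$. By (2), $C_x(\rho_{x,k})\le C_x(\pi_{x,y(x)})$ for every $x$. Since $C$ takes finitely many values, Lemma 11 applies to the event $\{C<t\}$, and $P'(C<t)<N^{-1/2}$. Hence

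$$P(C<t)\le\big(400\,\theta^{-2}N^{-1/2}\big)^{\theta^3/2}=O(2^{-3cn}).$$

A union bound over the at most $Q$ queries gives probability $O(2^{-2cn})$.

Suppose none of the three events occurs. Every evaluation query then has the same answer for $\mathcal H$ and $\mathcal H^\circ$. Every ERM answer $s$ for $\mathcal H^\circ$ satisfies $s\ne s^*$ and $C(h_s^\circ)\le t\le C(h^*)$, so it is also the answer for $\mathcal H$. By induction on the queries, the two runs coincide. Thus $\Pr[f(z)\ne f^\circ(z)]=O(2^{-2cn})$.

By Markov's inequality, except with probability $O(2^{-2cn})$, the predictors $f$ and $f^\circ$ differ on at most a $\xi$ fraction of $\mathcal X$. Together with (12) and (13), this gives

$$\mathcal L_G(f)\ge\mathcal L_{g_\lambda}(f)\ge\beta-3\xi\ge\mathcal L_G(h^*)+\Gamma-6\xi.$$

Since $h^*\in\mathcal H$ and $6\xi=\eta$, this is the claimed inequality. For sufficiently large $n$, the total failure probability is at most $2^{-cn}$. □
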